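\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}
\def\Ex{\mathbb E}
\def\Pr{\mathbb P}
\def\LL{\mathcal L}
\def\NN{\mathcal N}
\def\GG{\mathcal G}
\def\eps{\epsilon}
\def\ii{\mathbf i}
\def\Ent{\operatorname{Ent}}

\begin{document}
\title{The Diaconis--Freedman Effect for Projections of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random $d$-dimensional projection of an arbitrary distribution on $\R^q$. For fixed $d$, D\"umbgen and Zerial characterized when it is close to a nonrandom distribution, which is then a Gaussian scale mixture. We extend their theorem to all $d=o(\sqrt q)$ in the bounded Lipschitz metric, and to all $d=o(q)$ at coarser resolutions, without moment or convexity assumptions. The criterion is a trimmed version of the energy $\Ex(1-|r|)^{-td}$, where $r$ is a regularized cosine between two sample points of similar length. Its validity for some $t>1$ is sufficient, its validity for all $t<1/2$ is necessary, and both constants are optimal. This locates the dimension at which the effect ends up to a factor of two. It also gives a necessary and sufficient condition for the effect to hold in all dimensions of order $d$.
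\end{abstract}

\section{Introduction}

High-dimensional data are usually inspected through projections. Sudakov (1978) and Diaconis and Freedman (1984) discovered that most projections tend to be uninformative, because they resemble scale mixtures of spherical Gaussian distributions.

To be specific, let $X,X^*$ be independent with distribution $P=P^{(q)}$ on $\R^q$. Let $\Gamma$ be an independent, Haar distributed $q\times d$ matrix with orthonormal columns, and put $\Gamma^\top P:=\LL(\Gamma^\top X\,|\,\Gamma)$. For fixed $d$, D\"umbgen and Zerial (2011, Theorem~2.1) proved that $\Gamma^\top P$ converges weakly in probability to a nonrandom limit if, and only if,
\begin{equation}\label{DZ}
 \LL(\|X\|^2/q)\to_w R \quad\text{and}\quad X^\top X^*/q\to_p0
\end{equation}
for some distribution $R$. The limit is $\int\NN_{d,v}\,R(dv)$, where $\NN_{d,v}:=\NN(0,vI_d)$. Wee and Tatikonda (2023) allow a nonzero limit of the inner product, again for fixed $d$.

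For growing $d$ the literature offers sufficient conditions and counterexamples. Assuming bounded covariance and concentrated norm, Meckes (2012) obtained Gaussian approximation in the bounded Lipschitz metric for $d\le\gamma\log q/\log\log q$ with $\gamma<2$. She also showed that it fails for the cross-polytope if $\gamma>2$. Reeves (2017) proved Wasserstein and entropy bounds in terms of the spread of $\|X\|^2$ and the first two absolute moments of $X^\top X^*$. For isotropic log-concave $P$, a power of $q$ is admissible (Klartag, 2007). These results do not tell at which dimension the effect ends for a \emph{given} $P$.

Section~\ref{sec:main} answers this question up to a factor of two, and asymptotically exactly under an additional condition. The main new assertion is necessity: no matter what $P$ is, the effect forces an energy bound of the same form as the one that implies it. Section~\ref{sec:emp} adds a short statement about the sample size needed to observe the effect.

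All proofs are in Section~\ref{sec:proofs}. Sufficiency is a second moment computation for a smoothed density, following Reeves (2017). The use of energies for projections goes back at least to Kaufman (1968). For necessity we evaluate polynomials at complex Gaussian vectors, with the norm of Bargmann (1961), and apply a minimax argument of the kind used in Maurey's (1974) factorization theory. Polynomials of high degree require an interpolation between projections and white noise. This device is borrowed from random linear estimation; see Korada and Macris (2010) and Barbier et al.\ (2016). In the related problem of detecting a Gaussian mean shift, Abdalla, Paouris and Vershynin (2026) connect the detection radius with exponential moments of inner products, for suitably regular priors.

\section{The Effect in Growing Dimension}\label{sec:main}

We begin with some notation. All limits are taken as $q\to\infty$. The dimension $d\ge1$ and a resolution $\ell\ge1$ may depend on $q$. For distributions $Q,Q'$ on $\R^d$ let
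$$
 D_\ell(Q,Q'):=\sup_f\Bigl|\int f\,dQ-\int f\,dQ'\Bigr| ,
$$
where $f:\R^d\to[-1,1]$ has Lipschitz constant at most $1/\ell$. Thus $D_1$ is the bounded Lipschitz metric, while $D_{\sqrt d}$ measures errors per coordinate. The effect in question is:

\medskip\noindent
\textbf{(A)} There are nonrandom distributions $Q=Q^{(q)}$ with $D_\ell(\Gamma^\top P,Q)\to_p0$.

\medskip\noindent
Our standing assumption is
$$
 d=o(\ell\sqrt q)\quad\text{and}\quad \log\bigl(\|X\|^2/q+\ell^2/d\bigr)=O_p(1). \leqno{\bf(S)}
$$
The second part fixes the scale. It entails $\ell^2=O(d)$, and for $\ell\asymp\sqrt d$ it is just tightness of $\|X\|^2/q$.

The length of $\Gamma^\top X$ reveals $\|X\|^2/q$ up to an error of order $d^{-1/2}$, so we compare points of similar length. Partition $\R$ into intervals $S_j$, $j\in\mathbb Z$, of a common length $h\asymp d^{-1/2}$; any such partition will do. Write $J(X)=j$ if $\|X\|^2/q\in S_j$, and call the level sets of $J$ \emph{shells}. Given $X$, let $\tilde X$ be drawn from $P$ conditioned on the shell of $X$. If $P$ lives on a centered sphere, $\tilde X$ is simply an independent copy of $X$. For $\delta>0$ define
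$$
 r_\delta=r_\delta(X,\tilde X):=\frac{X^\top\tilde X}{\sqrt{(\|X\|^2+q\sigma^2)(\|\tilde X\|^2+q\sigma^2)}},
 \qquad \sigma:=\frac{\delta\ell}{\sqrt d}.
$$
A sequence of kernels $F=F^{(q)}(X,\tilde X)\ge1$ is called \emph{tame} if there are Borel sets $A=A^{(q)}$ such that
$$
 P(A)\to1\quad\text{and}\quad \log\Ex\bigl(1_A(X)1_A(\tilde X)F\bigr)=o(\ell^2).
$$
For $\ell=1$ this means that the expectation tends to one. Some trimming is unavoidable, because (A) is insensitive to a vanishing fraction of $P$. For $t>0$ our criterion reads:

\medskip\noindent
\textbf{(E$_t$)} The kernel $(1-|r_\delta|)^{-td}$ is tame for every $\delta>0$.

\begin{Theorem}\label{main}
Suppose that (S) holds.
\begin{itemize}
\item[(a)] Assertion (A) implies (E$_t$) for every $t<1/2$.
\item[(b)] If (E$_t$) holds for some $t>1$, then (A) holds.
\item[(c)] If $\exp(md|r_\delta|)$ is tame for all $m,\delta>0$, then (E$_t$) for some $t>1/2$ implies (A).
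\end{itemize}
The constant in (a) cannot be increased, and the one in (b) cannot be decreased, even for $\ell=1$. Whenever (A) holds, it holds with
$$
 \bar Q:=\int\NN_{d,v}\,R^{(q)}(dv),\qquad R^{(q)}:=\LL(\|X\|^2/q).
$$
\end{Theorem}

For fixed $d$, each condition (E$_t$) is equivalent to $X^\top X^*/q\to_p0$, and we are back at (\ref{DZ}). In general, the gap between (a) and (b) disappears if only the order of magnitude of $d$ is specified.

\begin{Corollary}\label{iff}
Under (S), the following two assertions are equivalent:\\[1ex]
\textbf{(A$_\infty$)} For every integer $m\ge1$, (A) holds for projections of dimension $md$.\\[1ex]
\textbf{(E$_\infty$)} For every integer $m\ge1$, the kernel $(1-|r_1|)^{-md}$ is tame.
\end{Corollary}

For a standard Gaussian limit the shells are not needed. At resolution $\sqrt d$, neither shells nor trimming are needed.

\begin{Corollary}\label{gauss}
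Let $\ell=1$, $d\to\infty$ and $d=o(\sqrt q)$. The projections of dimension $md$ satisfy $D_1(\Gamma^\top P,\NN_{md,1})\to_p0$ for every $m$ if, and only if, $\sqrt d\,(\|X\|^2/q-1)\to_p0$ and for every $m$ there are sets $A$ with
$$
 P(A)\to1\quad\text{and}\quad \Ex\Bigl(1_A(X)1_A(X^*)\bigl(1-|r_1(X,X^*)|\bigr)^{-md}\Bigr)\to1 .
$$
\end{Corollary}

\begin{Corollary}\label{coarse}
Let $\ell=\sqrt d$, $d=o(q)$ and $\|X\|^2/q=O_p(1)$. Then (A$_\infty$) is equivalent to
$$
 \Ex\bigl(r_1(X,X^*)^{2d}\,\big|\,X\bigr)^{1/d}\to_p0 .
$$
\end{Corollary}

In the following examples $\ell=1$ and $\|X\|^2=q$. They are verified in Section~\ref{sec:proofs}.

\begin{Example}\label{ex1}
Let $d=\lfloor\gamma\log q/\log\log q\rfloor$. If $\Ex XX^\top$ has bounded operator norm and $\gamma<2$, then part (c) yields (A). If $X$ is uniform on $\{\pm\sqrt q\,e_1,\dots,\pm\sqrt q\,e_q\}$ and $\gamma>2$, then part (a) excludes (A). So the theorem reproduces both sides of Meckes' threshold.
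\end{Example}

\begin{Example}\label{ex2}
Let $s=\lfloor q^\alpha\rfloor$ with $0<\alpha<1/2$. Let $X$ be uniform on the vectors having $s$ entries $\pm\sqrt{q/s}$ and all others zero, and let $d=\lfloor\gamma s\rfloor$. Then (E$_t$) holds if $t\gamma<(1-\alpha)/\alpha$ and fails if $t\gamma>(1-\alpha)/\alpha$. Moreover, part (c) applies. Hence the effect ends at
$$
 d\sim\frac{2(1-\alpha)}{\alpha}\,q^\alpha ,
$$
and the constant $1/2$ in (a) is optimal.
\end{Example}

\begin{Example}\label{ex3}
Let $n=\lfloor q^{1/3}\rfloor$ and $X=\sqrt q\;e_I\otimes U\otimes U\in\R^{n^3}\subset\R^q$. Here $I$ and $U$ are independent and uniform on $\{1,\dots,n\}$ and the unit sphere of $\R^n$, respectively. Let $d=\lfloor\gamma n/2\rfloor$ with $\gamma>1$. Then (E$_t$) holds for all $t<1/\gamma$, but (A) fails. Hence the constant $1$ in (b) is optimal.
\end{Example}

\begin{Remark}[The range of $d$]
For $\ell=1$ the restriction $d=o(\sqrt q)$ cannot be dropped from (a). Indeed, $P=\NN_{q,1}$ satisfies (A) for all $d$, whereas (E$_t$) forces $dr_1\to_p0$, that is, $d=o(\sqrt q)$. If $\Gamma$ is replaced by a matrix with independent $\NN(0,1/q)$ entries, our proof gives Theorem~\ref{main} without the first part of (S).
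\end{Remark}

\section{Empirical Distributions}\label{sec:emp}

Let $\hat P$ be the empirical distribution of a sample of size $n=n_q$ from $P$, independent of $\Gamma$. For fixed $d$, the effect passes from $P$ to $\hat P$ as soon as $n\to\infty$ (D\"umbgen and Zerial, 2011, Section~3). For growing $d$, standard covering arguments give the following complement to Theorem~\ref{main}.

\begin{Proposition}\label{emp}
Suppose that (S) holds and $\log(\|X\|^2/q)=O_p(1)$. Then $D_\ell(\Gamma^\top\hat P,\bar Q)\to_p0$ if, and only if, $P$ satisfies (A) and $n^{1/d}\ell/\sqrt d\to\infty$.
\end{Proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Notation and four lemmas}

We work with $x:=X/\sqrt q$ and its distribution $\mu$, and regard $J$ and the sets $A$ as defined on this scale. Let $\pi_j:=\mu(J=j)$ and $\mu_j:=\mu(\cdot\,|\,J=j)$. Objects attached to shells with $\pi_j=0$ are set to zero. For given $\delta$ put
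$$
 v:=\|x\|^2+\sigma^2,\qquad w:=x/\sqrt v,\qquad C_K:=\{x:1/K\le v\le K\},
$$
so that $r:=r_\delta=w^\top\tilde w$. Note that $\sigma^2\ge\delta^2/d$ and that $C_K$ meets $O(\sqrt d)$ shells. By (S), $\limsup_q\mu(C_K^c)\to0$ as $K\to\infty$.

A kernel $F$ is tame exactly if
\begin{equation}\label{tame}
 \inf_A\Bigl\{\mu(A^c)+\ell^{-2}\log^+\Ex\bigl(1_A(x)1_A(\tilde x)F\bigr)\Bigr\}\to0 .
\end{equation}
So we may argue along subsequences. In the proof of Theorem~\ref{main} we assume that $d$ is constant or tends to infinity, and that $\ell$ is bounded or tends to infinity. We also use Kantorovich duality: $D_\ell(Q,Q')$ is the minimum of $\Ex\min(\|Y-Y'\|/\ell,2)$ over all couplings of $Y\sim Q$ and $Y'\sim Q'$.

Let $Z\in\R^{q\times d}$ be a standard Gaussian matrix, independent of $x$. Then $\Ex Z^\top\mu=\bar Q$, and we may take $\Gamma=Z(Z^\top Z)^{-1/2}$.

\begin{Lemma}\label{L1}
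Under (S), $\|Z^\top x-\Gamma^\top X\|=o_p(\ell)$. Assertion (A) is equivalent to $\Ex D_\ell(Z^\top\mu,\bar Q)\to0$, and it then holds with $Q=\bar Q$.
\end{Lemma}

\begin{proof}
We have $Z^\top x=(Z^\top Z/q)^{1/2}\Gamma^\top X$. All singular values of $Z$ are within $\sqrt d+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Also $\Ex(\|\Gamma^\top X\|^2\,|\,x)=d\|x\|^2$. Hence the difference is $O_p(d/\sqrt q)=o_p(\ell)$, and $\Ex D_\ell(\Gamma^\top P,Z^\top\mu)\to0$. Finally, $D_\ell(\bar Q,Q)\le\Ex D_\ell(Z^\top\mu,Q)$ by convexity.
\end{proof}

\begin{Lemma}\label{L2}
Assume (S) and (A). There are a vector $Y'\sim\bar Q$, independent of $Z$, and numbers $\ell'=o(\ell)$ such that the event $\GG:=\{\|Z^\top x-Y'\|\le\ell'\}$ has probability tending to one. For $\tau>0$ and an independent $\xi\sim\NN_{d,1}$ put
$$
 \eta:=Z^\top x+\tau\xi,\qquad\eta':=Y'+\tau\xi .
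$$
Then every measurable $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{compare}
 \Ex\bigl(1_\GG f(Z,\eta)\bigr)\le e^{\ell'^2/(2\tau^2)}\sqrt{\Ex f(Z,\eta')} .
\end{equation}
If $\ell$ is bounded and $\tau$ is fixed, the total variation distance between $\LL(Z,\eta)$ and $\LL(Z,\eta')$ tends to zero.
\end{Lemma}

\begin{proof}
Given $Z$, couple $Z^\top\mu$ and $\bar Q$ optimally. This can be done measurably (Villani, 2009, Corollary~5.22), and Lemma~\ref{L1} gives $\|Z^\top x-Y'\|=o_p(\ell)$. The likelihood ratio of $\NN(y,\tau^2I)$ with respect to $\NN(y',\tau^2I)$ has second moment $\exp(\|y-y'\|^2/\tau^2)$. Both remaining claims follow from the Cauchy--Schwarz inequality.
\end{proof}

We record a decomposition for later use. Fix $x=\|x\|u$ with a unit vector $u$, and let $V:=\|x\|^2+\tau^2$. The matrix $(I-uu^\top)Z$ is independent of $(Z^\top u,\xi)$, and $Z^\top u-\|x\|\eta/V\sim\NN_{d,\tau^2/V}$ is independent of $\eta$. Therefore
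\begin{equation}\label{decomp}
 G:=\frac{Z\eta}{\|\eta\|}=\theta u+g^\perp,\qquad \theta=\frac{\|x\|\,\|\eta\|}{V}+\frac{\tau\zeta}{\sqrt V},
\end{equation}
with independent $\eta\sim\NN_{d,V}$, $\zeta\sim\NN(0,1)$ and $g^\perp\sim\NN(0,I-uu^\top)$. By contrast, $Z\eta'/\|\eta'\|$ is standard Gaussian and independent of $\eta'$.

A real symmetric $k$-tensor $T$ with Euclidean norm $\|T\|$ defines a homogeneous polynomial $T(z):=\sum T_{i_1\dots i_k}z_{i_1}\cdots z_{i_k}$ on $\mathbb C^q$. Below, $g,g'$ denote standard Gaussian vectors in $\R^q$, independent of each other and of everything else.

\begin{Lemma}\label{L3}
For $k\ge1$, $\Ex|T(g+\ii g')|^2=2^kk!\,\|T\|^2$. Further, let $W=\Pi(g+\ii g')$ with a real orthogonal projection $\Pi$, and let $T(z)\ne0$. Then for $0<\beta\le1$,
$$
 \Ex\log|T(z+W)|\ge\log|T(z)|,\qquad \Pr\bigl(|T(z+W)|\ge e^{-\beta k}|T(z)|\bigr)\ge\beta/2 .
$$
\end{Lemma}

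\begin{proof}
The monomials $(g+\ii g')^\alpha$ of degree $k$ are orthogonal with squared norms $2^k\alpha!$, which gives the identity. Next, $W$ has the same law as $sW$, where $s$ is independent and uniform on the unit circle. Fix $W$ and write $T(z+sW)=T(z)\prod_{i=1}^k(1-a_is)$. By Jensen's formula, the mean of $\log|T(z+sW)|$ over $s$ is
$$
 m:=\log|T(z)|+\sum_i\log^+|a_i|\ \ge\ \log|T(z)| .
$$
The variable $m+k\log2-\log|T(z+sW)|$ is nonnegative with mean $k\log2$. By Markov's inequality it is at most $k(\log2+\beta)$ with probability at least $\beta/(\beta+\log2)\ge\beta/2$.
\end{proof}

The last lemma is the interpolation bound. We write $\Ent$ for differential entropy.

\begin{Lemma}\label{L4}
Let $x$ be any random vector with $\|x\|^2\le K$, independent of $(Z,\xi)$, and let $\eta=Z^\top x+\tau\xi$. For $\lambda>0$ let $\mathrm{KL}_\lambda$ be the relative entropy of $\LL(\sqrt\lambda x+g)$ with respect to $\LL(g)$. Then for every integer $n\ge1$,
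$$
 \Ent(\eta\,|\,Z)\le\frac d2\log\frac{2\pi(d+n)}\lambda+\frac\lambda2\bigl(\Ex\|x\|^2+\tau^2\bigr)-\mathrm{KL}_\lambda+\frac d{2n}\log\Bigl(1+\frac K{\tau^2}\Bigr).
$$
\end{Lemma}

\begin{proof}
Put $s:=\lambda/(d+n)$. Consider the data consisting of $Z$, the first $i$ coordinates of $\eta$, and $m$ vectors $\sqrt s\,x+g_1,\dots,\sqrt s\,x+g_m$ with independent standard Gaussian noise. Let $\mathsf I(i,m)$ be the mutual information between $x$ and these data. Let $\hat x$ be the posterior mean, and put $\mathsf M(i,m):=\Ex\|x-\hat x\|^2\le K$. With $\psi(y):=\frac12\log(1+y/\tau^2)$ we have
$$
 \mathsf I(i+1,m)-\mathsf I(i,m)\le\psi(\mathsf M(i,m)),\qquad
 \mathsf I(i,m+1)-\mathsf I(i,m)\ge\frac s2\,\mathsf M(i,m+1).
$$
For the first bound, the column $Z_{i+1}$ is independent of $(x,\hat x)$. So $\eta_{i+1}-Z_{i+1}^\top\hat x$ has variance $\mathsf M(i,m)+\tau^2$, and the Gaussian law maximizes entropy for a given variance. For the second, we use the identity of Guo, Shamai and Verd\'u (2005), conditionally on the data: the derivative in $s$ of the mutual information between $x$ and $\sqrt s\,x+g$ is half the minimal mean squared error. That error is nonincreasing in $s$.

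Since $\log y\le y-1$, we have $\psi(y)\le sy/2+b$ with $b:=\frac12(s\tau^2-1-\log(s\tau^2))$. Consequently,
$$
 \mathsf I(i+1,m)\le\mathsf I(i,m+1)+b+\psi(\mathsf M(i,m))-\psi(\mathsf M(i,m+1)).
$$
Iterate this from $(d,m_0)$ to $(0,m_0+d)$ and average over $m_0=0,\dots,n-1$. For each $i$ the last two terms telescope. As $\mathsf I$ is nondecreasing in $m$, we get
$$
 \mathsf I(d,0)\le\mathsf I(0,d+n)+db+d\psi(K)/n .
$$
It remains to insert $\mathsf I(d,0)=\Ent(\eta|Z)-\frac d2\log(2\pi e\tau^2)$ and $\mathsf I(0,d+n)=\frac\lambda2\Ex\|x\|^2-\mathrm{KL}_\lambda$, and to use $sd\le\lambda$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[\bf Proof of Theorem~\ref{main} for constant $d$]
Here $\ell$ is bounded, $\sigma\asymp1$, and we may assume $R^{(q)}\to_wR$. By Lemma~\ref{L1} and (\ref{DZ}), assertion (A) is equivalent to $X^\top X^*/q\to_p0$. This in turn is equivalent to
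$$
 e_*:=\Ex r_\delta(X,X^*)^2=\Bigl\|\int ww^\top d\mu\Bigr\|_F^2\to0 .
$$
On $C_K\times C_K$, $|r|$ is bounded away from one. So by (\ref{tame}), $(1-|r|)^{-td}$ is tame if and only if $\Ex r^2\to0$. Now $\Ex r^2=\sum_j\pi_j\|\int ww^\top d\mu_j\|_F^2\ge e_*$. Conversely, the $j$-th summand is at most $\min(\pi_j,e_*/\pi_j)\le\sqrt{e_*}$, and $C_K$ meets boundedly many shells. Thus (A) is equivalent to each (E$_t$).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main} (b) and (c) for $d\to\infty$]
Put
$$
 \Psi_\kappa(r):=(1-r^2)^{-1/2}\exp\bigl(\kappa|r|/(1+|r|)\bigr).
$$
Comparing logarithmic derivatives shows $\Psi_1\le(1-|r|)^{-1}$, so $\Psi_\kappa\le(1-|r|)^{-\kappa}$ for $\kappa\ge1$. Also $\Psi_2\le(1-|r|)^{-1/2}e^{2|r|}$. Hence, using H\"older's inequality in case (c), there is a $\kappa>1$ such that $\Psi_\kappa(r_\delta)^d$ is tame for all $\delta$.

Fix $\delta$ and $K$, and intersect the corresponding sets $A$ with $C_K$. Then $\mathcal E:=\Ex\bigl(1_A(x)1_A(\tilde x)(\Psi_\kappa^d-1)\bigr)$ tends to zero if $\ell$ is bounded, and $\mathcal E\le e^{o(\ell^2)}$ otherwise.

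Consider a shell with $\alpha_j:=\mu(A\cap\{J=j\})>0$. Put $\nu:=\mu_j(\cdot\,|\,A)$ and $\mathcal E_j:=\iint(\Psi_\kappa^d-1)\,d\nu\,d\nu$. There is an $a\in[1/K,K]$ with $a\le v\le a+h$ almost surely under $\nu$. Let $p_Z$ be the density of $(Z^\top\nu)*\NN_{d,\sigma^2}$, let $\bar p:=\Ex p_Z$, and let $\varphi_v$ be the density of $\NN_{d,v}$. The ball $B:=\{\|y\|^2\le\kappa ad\}$ satisfies $\bar p(B^c)\to0$, uniformly in $j$.

The expectation $\Ex\,\varphi_{\sigma^2}(y-Z^\top x)\varphi_{\sigma^2}(y-Z^\top\tilde x)$ is the density at $(y,y)$ of a Gaussian pair with coordinatewise variances $v,\tilde v$ and correlation $r$. With $y_1=y/\sqrt v$ and $y_2=y/\sqrt{\tilde v}$ it equals
$$
 \varphi_v(y)\varphi_{\tilde v}(y)(1-r^2)^{-d/2}\exp\frac{2ry_1^\top y_2-r^2(\|y_1\|^2+\|y_2\|^2)}{2(1-r^2)} .
$$
For $y\in B$ this is at most $\varphi_v(y)\varphi_{\tilde v}(y)\Psi_\kappa(r)^d$. Moreover,
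$$
 \int\frac{\varphi_v\varphi_{\tilde v}}{\varphi_a}=\bigl(1-(v/a-1)(\tilde v/a-1)\bigr)^{-d/2}\le(1-K^2h^2)^{-d/2}\le C
$$
for a constant $C$ and large $q$. Hence
$$
 \Ex\int_B\frac{(p_Z-\bar p)^2}{\varphi_a}\le C\mathcal E_j,\qquad \Ex\int_B\frac{p_Z^2}{\varphi_a}\le C(1+\mathcal E_j).
$$
If $\ell$ is bounded, the first bound gives $\Ex D_\ell(p_Z,\bar p)\le\sqrt{C\mathcal E_j}+o(1)$.

If $\ell\to\infty$, fix $\eps>0$. By Gaussian concentration, a test function for $D_\ell$ differs from its $\varphi_a$-mean by more than $\eps$ only on a set of $\varphi_a$-measure at most $2e^{-\eps^2\ell^2/(2K)}$. The second bound and the Cauchy--Schwarz inequality yield
$$
 \Ex D_\ell(p_Z,\bar p)\le2\,\Ex D_\ell(p_Z,\varphi_a)\le2\eps+o(1)+6\sqrt{C(1+\mathcal E_j)}\,e^{-\eps^2\ell^2/(4K)} .
$$

Now sum over the shells with weights $\alpha_j$. Since $\mathcal E=\sum_j\alpha_j^2\mathcal E_j/\pi_j$, we have $\sum_j\alpha_j\sqrt{\mathcal E_j}\le\sqrt{\mathcal E}$. Convolution with $\NN_{d,\sigma^2}$ moves a distribution by at most $\delta$ in $D_\ell$. In both cases we conclude that
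$$
 \limsup\Ex D_\ell(Z^\top\mu,\bar Q)\le2\delta+2\limsup\mu(C_K^c).
$$
Let $K\to\infty$, then $\delta\to0$, and apply Lemma~\ref{L1}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main} (a) for $d\to\infty$]
Fix $t<1/2$ and $\delta,\eps,K>0$. We have $(1-r)^{-td}=\sum_kc_kr^k$ with $c_k:=\prod_{i=0}^{k-1}(td+i)/k!$. In the Hilbert sum of the spaces of symmetric tensors of even order define
$$
 \Phi(x):=\bigoplus_{k\text{ even}}\sqrt{c_k}\,w^{\otimes k}.
$$
For each $q$ this map is bounded on $C_K$, and
\begin{equation}\label{kernel}
 \langle\Phi(x),\Phi(\tilde x)\rangle=\tfrac12\bigl((1-r)^{-td}+(1+r)^{-td}\bigr)\ge\tfrac12(1-|r|)^{-td}.
\end{equation}
We claim that there are numbers $L_0\ge1$ with $\log L_0=O(1)+o(\ell^2)$ such that, for any choice of vectors $T_j=\bigoplus_kT_{j,k}$ with $\|T_j\|\le1$ (depending on $q$),
\begin{equation}\label{claim}
 \limsup\mu\bigl\{x\in C_K:\langle T_{J(x)},\Phi(x)\rangle>L_0\bigr\}\le\eps .
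\end{equation}
Choose $\beta\in(0,1)$ so small that $\varrho:=2(t+\beta)e^{4\beta}<1$. We treat the degrees $k\le\beta d$ and $k>\beta d$ separately.

\medskip\noindent\textsl{Step 1: Low degrees.}
Take $\tau^2:=\beta/K$, where we assume $K\ge1$, and let
$$
 N(y):=\bigl\{j:\operatorname{dist}(\|y\|^2/d-\tau^2,S_j)\le4(K+1)/\sqrt d\bigr\}.
$$
This set is nonempty, and its size is bounded by a constant $N_0$. By Chebyshev's inequality,
\begin{equation}\label{window}
 \Pr\bigl(J(x)\in N(\eta)\,\big|\,x\bigr)\ge7/8\quad\text{for }x\in C_K .
\end{equation}
Put $U_j(z):=\sum_{2\le k\le\beta d}|T_{j,k}(z)|^2/(2^kk!)$ and $L_1:=8\sqrt{N_0}\,(\beta\eps)^{-1}e^{\ell'^2/(2\tau^2)}$. Define
$$
 f(Z,y):=\Pr\Bigl(\max_{j\in N(y)}U_j\bigl(Zy/\|y\|+\ii g'\bigr)>L_1^2\,\Big|\,Z\Bigr).
$$
Lemma~\ref{L3} and Markov's inequality give $\Ex f(Z,\eta')\le N_0/L_1^2$.

Let $B_1$ be the set of $x\in C_K$ such that $c_kT_{J(x),k}(w)^2>L_1^2\varrho^k$ for some even $k\in[2,\beta d]$. Fix such $x$ and $k$, and write $T=T_{J(x),k}$. For large $d$, the events $J(x)\in N(\eta)$, $\|\eta\|^2\ge e^{-\beta}Vd$ and $\zeta\ge0$ occur together with probability at least $1/4$. As $V\le e^\beta v$, they imply $\theta^2\ge e^{-2\beta}d\|w\|^2$ in (\ref{decomp}).

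Now apply Lemma~\ref{L3} with $z=(\theta+\ii u^\top g')u$ and $\Pi=I-uu^\top$. With conditional probability at least $\beta/2$,
$$
 \frac{|T(G+\ii g')|^2}{2^kk!}\ge\frac{(e^{-4\beta}d/2)^k}{k!}\,T(w)^2\ge\varrho^{-k}c_kT(w)^2>L_1^2 ,
$$
where we used $c_k\le((t+\beta)d)^k/k!$. Thus $\Ex f(Z,\eta)\ge\beta\mu(B_1)/8$, and (\ref{compare}) yields $\mu(B_1)\le\eps+o(1)$.

\medskip\noindent\textsl{Step 2: High degrees.}
Let $B_2$ be the set of $x\in C_K$ such that $c_kT_{J(x),k}(w)^2>k^{-4}$ for some even $k>\beta d$. We show that $\mu(B_2)\to0$. Together with Step~1 this proves (\ref{claim}) with $L_0:=2+L_1/(1-\varrho)$.

Since $c_k\le(k+1)^d$ and $\|w\|^{2k}\le\exp(-k\delta^2/(Kd))$, only degrees $k\le d^3$ can occur for large $d$. Suppose that $\mu(B_2)$ stays away from zero along a subsequence. Partition $B_2$ according to $J(x)$, the smallest such $k$, and $\lfloor d^3v\rfloor$. There are $O(d^{13/2})$ cells, so those of mass below $d^{-7}$ have total mass $o(1)$. Hence we can choose cells $B$ with
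$$
 \mu(B)\ge d^{-7}\quad\text{and}\quad\Pr(\GG^c\,|\,x\in B)\to0 .
$$
For some $a\in[1/K,K]$, $k\in(\beta d,d^3]$ and a $k$-tensor $T$ with $\|T\|\le1$,
\begin{equation}\label{cell}
 a\le v\le a+d^{-3}\quad\text{and}\quad T(x)^2\ge a^k/(c_kk^4)\qquad\text{on }B .
\end{equation}
Put $z:=k+d/2$ and $\Lambda:=\log(2z/d)\ge\log(1+2\beta)$. Fix $\gamma>0$, and in this step only take $\tau^2:=\sigma^2+\gamma ad/z$. Let $p_Z$ be the density of $\eta$ given $Z$ and the event $\{x\in B\}$. We derive incompatible bounds for
$$
 H:=\Ex\bigl(-\log p_Z(\eta)\,\big|\,x\in B\bigr)-\frac d2\log(2\pi ea).
$$

For the lower bound consider
$$
 F_Z:=\bigl\{y:p_Z(y)>(2\pi ea)^{-d/2}e^{\gamma d},\ \|y\|^2\ge e^{-\gamma}ad\bigr\}.
$$
This set has volume at most $(2\pi ea)^{d/2}e^{-\gamma d}$. The vector $\eta'$ is independent of $Z$, and its density at $y$ is at most $\sup_s\varphi_s(y)=(2\pi e\|y\|^2/d)^{-d/2}$. So $\Pr(\eta'\in F_Z)\le e^{-\gamma d/2}$. Since $\ell'^2/\tau^2\le\ell'^2/\sigma^2=o(d)$, inequality (\ref{compare}) gives
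$$
 \Pr(\eta\in F_Z\,|\,x\in B)\le o(1)+d^7e^{-\gamma d/4+o(d)}\to0 .
$$
Also $\Pr(\|\eta\|^2<e^{-\gamma}ad\,|\,x\in B)\to0$, because $V\ge a$ on $B$. Thus $-\log p_Z(\eta)-\frac d2\log(2\pi ea)$ is at least $-\gamma d$ with conditional probability tending to one. Since $p_Z\le(2\pi\tau^2)^{-d/2}$, it is always at least $\frac d2(\log(2\gamma/e)-\Lambda)$. Therefore
\begin{equation}\label{lower}
 H\ge-\gamma d-o(d\Lambda).
\end{equation}

For the upper bound apply Lemma~\ref{L4} to $x\sim\mu(\cdot\,|\,B)$, with $\lambda=2z/a$ and $n=\lceil\sqrt d\rceil$. The variational inequality for relative entropy, Lemma~\ref{L3} and (\ref{cell}) show that
\begin{align*}
 \mathrm{KL}_\lambda&\ge\Ex\log|T(\sqrt\lambda x+g+\ii g')|^2-\log\Ex|T(g+\ii g')|^2\\
 &\ge k\log z-\log(k!\,c_k)-4\log k .
\end{align*}
Furthermore, $\frac\lambda2(\Ex\|x\|^2+\tau^2)\le z+\gamma d+O(1)$, and the last term in Lemma~\ref{L4} is $O(\sqrt d\log d)$. Hence
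$$
 H\le\log(k!\,c_k)-\Bigl(k\log z+\frac d2\Lambda-k\Bigr)+\gamma d+o(d).
$$
Let $F(y):=\int_0^k\log(y+s)\,ds$. The expression in large parentheses equals $F(d/2)$, while $\log(k!\,c_k)\le F(td)$. As $F'(y)=\log(1+k/y)\ge\Lambda$ for $y\le d/2$, we obtain
$$
 H\le-(1/2-t)\,d\Lambda+\gamma d+o(d).
$$
This contradicts (\ref{lower}) if $2\gamma<(1/2-t)\log(1+2\beta)$.

\medskip\noindent\textsl{Step 3: Trimming.}
Put $L:=L_0/\eps$. For each shell, the minimax theorem for separately continuous, biaffine functions on compact convex sets (Sion, 1958) gives
\begin{align*}
 m_j&:=\min_{0\le\omega\le1}\Bigl\{\Bigl\|\int_{C_K}\omega\Phi\,d\mu_j\Bigr\|+L\int_{C_K}(1-\omega)\,d\mu_j\Bigr\}\\
 &\phantom{:}=\max_{\|T\|\le1}\int_{C_K}\min\bigl(\langle T,\Phi\rangle,L\bigr)\,d\mu_j .
\end{align*}
Here $\omega\in L^2(\mu_j)$, and both sets carry their weak topologies. Clearly $m_j\le L$. Applying (\ref{claim}) to the maximizers gives $\sum_j\pi_jm_j\le L(2\eps+o(1))$.

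With minimizers $\omega_j$, let $A:=\{x\in C_K:\omega_{J(x)}(x)\ge1/2\}$. Then $\mu(C_K\setminus A)\le4\eps+o(1)$, and (\ref{kernel}) implies
\begin{equation}\label{energy}
 \iint_{A\times A}(1-|r|)^{-td}\,d\mu_j\,d\mu_j\le8m_j^2\le8L^2\quad\text{for all }j .
\end{equation}
If $\ell\to\infty$, then $\log(8L^2)=o(\ell^2)$. Since $\eps$ and $K$ were arbitrary, (\ref{tame}) yields (E$_t$).

\medskip\noindent\textsl{Step 4: Bounded $\ell$.}
Now $L$ is bounded. By (\ref{energy}), the variables $1_A(x)1_A(\tilde x)(1-|r|)^{-t'd}$ are uniformly integrable for each $t'<t$. As $t<1/2$ was arbitrary, it suffices to show that $1_A(x)1_A(\tilde x)\,d\,r\to_p0$.

By (\ref{energy}) there is a constant $c>0$ such that the positive semidefinite matrices $M_j:=cd\int_Aww^\top d\mu_j$ satisfy $\|M_j\|_F\le1$. Since $\Ex(1_A(\tilde x)d^2r^2\,|\,x)\le c^{-1}d\,u^\top M_{J(x)}u$, it remains to prove
\begin{equation}\label{last}
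 1_{C_K}(x)\,d\,u^\top M_{J(x)}u\to_p0 .
\end{equation}

Let $\psi_M(y):=\det(I+M)^{1/2}\exp(-y^\top My/2)$, the density of $\NN(0,(I+M)^{-1})$ with respect to $\NN_{q,1}$. Integrating out $g^\perp$ leaves the density ratio of the marginals in direction $u$:
$$
 \Ex\bigl(\psi_M(\theta u+g^\perp)\,\big|\,\theta\bigr)=\sqrt{1+b}\;e^{-b\theta^2/2},\qquad b:=\frac1{u^\top(I+M)^{-1}u}-1 .
$$
If $\|M\|_F\le1$, then $u^\top Mu/2\le b\le1$ and $\psi_M^2\le\sqrt e\,\psi_{2M}$.

Take $\tau$ as in Step~1 and draw $\hat J$ uniformly from $N(\eta)$. By the preceding formulas, $\psi_{M_{\hat J}}(G)$ has second moment at most $\sqrt{3e}$. The same statistic computed from $(Z,\eta')$ has mean one and second moment at most $\sqrt e$. So the last assertion of Lemma~\ref{L2} gives $\Ex\,\Xi\to1$, where
$$
 \Xi:=\sqrt{1+b}\;e^{-b\theta^2/2}\le\min\bigl(\sqrt2,\ e^{-b(\theta^2-1)/2}\bigr)
$$
and $b$ is computed from $M_{\hat J}$.

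Here $\ell^2/d\to0$, so (S) and (\ref{decomp}) imply $d/\theta^2=O_p(1)$. Hence $\Ex(\Xi-1)^+\to0$, and therefore $\Xi\to_p1$. This forces $bd\to_p0$, so $d\,u^\top M_{\hat J}u\to_p0$. By (\ref{window}), $\Pr(\hat J=J(x)\,|\,x)\ge7/(8N_0)$ on $C_K$, and (\ref{last}) follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{iff}]
When $d$ is replaced by $md$, (S) persists, the same shells may be used, and the family $\{r_\delta:\delta>0\}$ is unchanged. By Theorem~\ref{main}, (A$_\infty$) is thus equivalent to tameness of $(1-|r_\delta|)^{-md}$ for all $m$ and $\delta$. For $\delta\ge1$ we have $|r_\delta|\le|r_1|$. For $\delta<1$ write $(1-|r_\delta|)^{-1}=1+y_\delta$, where
$$
 y_\delta=|x^\top\tilde x|\big/\bigl(\sqrt{v\tilde v}-|x^\top\tilde x|\bigr).
$$
The denominator is a nonnegative concave function of $\sigma^2\ge0$. Hence $y_\delta\le y_1/\delta^2$ and $1+y_\delta\le(1+y_1)^{1/\delta^2}$. So $\delta=1$ suffices.
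\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{gauss}]
Gaussian approximation for $m=1$ implies that $\|\Gamma^\top X\|-\sqrt d$ converges in law to $\NN(0,1/2)$. Since $\|\Gamma^\top X\|^2=d\|x\|^2(1+o_p(1))$, we get $\|x\|\to_p1$, and (S) holds. By Lemma~\ref{L1},
$$
 \|\Gamma^\top X\|-\sqrt d=\sqrt d(\|x\|-1)+(\chi_d-\sqrt d)+o_p(1)
$$
with a chi variable $\chi_d$ independent of $x$. Taking characteristic functions shows that $\sqrt d(\|x\|-1)\to_p0$.

Conversely, this condition implies (S) and $D_1(\bar Q,\NN_{md,1})\to0$ in dimension $md$. Choose $S_0$ with midpoint one. Then $\pi_0\to1$, so the sets $A$ may be taken inside this shell. For such sets, the expectations for $(X,\tilde X)$ and $(X,X^*)$ differ by the factor $\pi_0$. Now apply Corollary~\ref{iff}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{coarse}]
Take $\delta=\sigma=1$ and put $F(x):=\Ex(r_1(X,X^*)^{2d}\,|\,x)$.

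Assume (E$_\infty$). We have $(m|r|/2)^{2d}\le e^{md|r|}\le(1-|r|)^{-md}$. So for the sets $A$ belonging to $m$, convexity gives
$$
 \int_AF\,d\mu\le\Bigl\|\int_Aw^{\otimes2d}\,d\mu\Bigr\|\le\Ex\bigl(1_A(x)1_A(\tilde x)r^{2d}\bigr)^{1/2}\le\bigl(2/m+o(1)\bigr)^d .
$$
As $m$ is arbitrary, Markov's inequality shows that $F^{1/d}\to_p0$.

Conversely, assume $F^{1/d}\to_p0$ and let $A:=\{x\in C_K:F(x)\le\eps^{4d}\}$. Then $\mu(C_K\setminus A)\to0$. Each shell contributes at most $\eps^{2d}$ to $\Pr(x,\tilde x\in A,\,|r|>\eps)$, and $1-|r|\ge1/K$ on $A\times A$. Hence
$$
 \Ex\bigl(1_A(x)1_A(\tilde x)(1-|r|)^{-md}\bigr)\le(1-\eps)^{-md}+O(\sqrt d)\,(\eps^2K^m)^d .
$$
Letting $\eps\to0$ and then $K\to\infty$ verifies (\ref{tame}).
\end{proof}

\begin{proof}[\bf Verification of the examples]
There is only one shell. Moreover $(1-|r|)^{-1}\le1+d/\delta^2$, with equality if $X=\tilde X$.

In Example~\ref{ex1}, $\Ex r^2=O(1/q)$, so $\Pr(|r|>d^{-2})=O(d^4/q)$. Further, $e^{md}=q^{o(1)}$ and $(1+d/\delta^2)^{td}=q^{t\gamma+o(1)}$. So $e^{md|r|}$ is tame, and (E$_t$) holds if $t\gamma<1$. For the cross-polytope, $\Pr(X=\tilde X\in A)=P(A)/(2q)$, so (E$_t$) fails if $t\gamma>1$.

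In Example~\ref{ex2}, let $N$ be the size of the common support of $X$ and $\tilde X$. Then $|r|\le N/s$ and $\Pr(N\ge k)\le\binom sk(s/q)^k\le(s^2/q)^k$. Hence $\Ex e^{cN}\to1$ for every $c$, and $e^{md|r|}$ is tame. Splitting at $N=(1-\eps)s$ gives
$$
 \Ex(1-|r|)^{-td}\le\Ex e^{t\gamma N/\eps}+q^{s(t\gamma\alpha-(1-\eps)(1-\alpha)+o(1))}.
$$
On the other hand, if $P(A)\to1$, the event $X=\tilde X\in A$ alone contributes $q^{s(t\gamma\alpha-(1-\alpha)+o(1))}$. This proves both claims about (E$_t$).

In Example~\ref{ex3}, $|r|\le1\{I=\tilde I\}(U^\top\tilde U)^2$, and $(U^\top\tilde U)^2$ has the beta distribution with parameters $1/2$ and $(n-1)/2$. For $t\gamma<1$,
$$
 \Ex\bigl(1-(U^\top\tilde U)^2\bigr)^{-td}=\frac{\mathrm B(1/2,(n-1)/2-td)}{\mathrm B(1/2,(n-1)/2)}\to(1-t\gamma)^{-1/2}.
$$
Thus $\Ex(1-|r|)^{-td}=1+O(1/n)$, and (E$_t$) holds.

Suppose that (A) holds as well, and fix $\tau>0$ with $\rho:=\sqrt{\gamma/(1+\tau^2)}>1$. View the first $n^3$ coordinates of $y\in\R^q$ as $n$ matrices of size $n\times n$. Let $\lambda(y)$ be the largest eigenvalue of their symmetric parts, divided by $\sqrt{n/2}$. For standard Gaussian $g$, we have $\Pr(\lambda(g)>2+\eps)\le ne^{-n\eps^2/4}$ (Davidson and Szarek, 2001).

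By (\ref{decomp}), the normalized symmetric part of block $I$ of $G$ is a Gaussian Wigner matrix with spectral edge $2$, plus $(\rho+o_p(1))UU^\top$. Since $\rho>1$, its largest eigenvalue tends in probability to $\rho+1/\rho>2$ (Benaych-Georges and Nadakuditi, 2011). For small $\eps$, the function $f(Z,y):=1\{\lambda(Zy/\|y\|)>2+\eps\}$ therefore violates (\ref{compare}).
\end{proof}

\subsection{Proof for Section~\ref{sec:emp}}

\begin{proof}[\bf Proof of Proposition~\ref{emp}]
Suppose that $D_\ell(\Gamma^\top\hat P,\bar Q)\to_p0$. Averaging over the sample gives (A). Moreover, for each $\eps>0$, the union of the balls of radius $\eps\ell$ around the $n$ projected points has $\bar Q$-mass $1-o_p(1)$. For $v\ge1/K$, one such ball has $\NN_{d,v}$-mass at most $(\eps\ell\sqrt{eK/d})^d$. Choose $K$ with $R^{(q)}([0,1/K))\le1/4$ for large $q$. Then $n(\eps\ell\sqrt{eK/d})^d\ge1/2$ eventually. As $\eps$ is arbitrary, $n^{1/d}\ell/\sqrt d\to\infty$.

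Conversely, let $\hat Q$ be the empirical distribution of $n$ draws from $\bar Q$. Coupling the two samples point by point gives
$$
 \Ex D_\ell(\Gamma^\top\hat P,\bar Q)\le\Ex D_\ell(\Gamma^\top P,\bar Q)+\Ex D_\ell(\hat Q,\bar Q).
$$
For suitable $K$, the centered ball of radius $K\sqrt d$ has $\bar Q$-mass at least $1-\eps$. It can be split into $N\le(1+2K\sqrt d/(\eps\ell))^d$ cells of diameter at most $2\eps\ell$, and $N=o(n)$ because $\ell=O(\sqrt d)$. Comparing cell frequencies bounds the last expectation by $O(\eps)+\sqrt{N/n}$.
\end{proof}

\end{document}
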